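# Overlap Weighting of Survival Outcomes with Three or More Treatments: The Minimax Rate When Hölder Propensity Scores May Vanish

Claude

*Autonomous unpublished manuscript*

*Abstract:* Overlap weights are bounded for any number of treatments, which suggests that small propensity scores do them no harm. We show that this conclusion fails once there are three treatments. Suppose that $d$ covariates have a density bounded above and below, and that the propensity scores and censoring hazards are $s$-Hölder in the covariates. Suppose also that survival to the time horizon and the mass of the overlap population are bounded below, while the propensity scores are not. With three or more treatments, the minimax rate for overlap-weighted differences in survival probability or restricted mean survival time is
$$n^{-1/2}+(\log n/n)^{s/(s+d)}(\log n)^{-2}$$
for every $s>0$. Uniform root-$n$ estimation is therefore possible exactly when $s\ge d$, whereas $s>d/2$ suffices with two treatments and independent censoring. The rate is attained by a weighting estimator that uses the constants of the model but no model for the survival times. The slow term persists when the survival distributions are known and nothing is censored. No fixed tilting function whose design variance is uniformly within a constant factor of the optimum has a better rate. For $s\ge d$, the estimator is asymptotically normal with a bounded influence function.

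## 1. Introduction

Observational comparisons of survival often include patients who almost never receive some of the treatments under study. Inverse probability weights are then unstable, and the average effect may not be estimable at the root-$n$ rate (Khan and Tamer, 2010). Overlap weighting moves the target to the patients for whom all treatments are plausible (Crump et al., 2006; Li, Morgan and Zaslavsky, 2018). Li and Li (2019) extended the method to multiple treatments by tilting the population with the harmonic mean of the propensity scores. Zeng et al. (2021) combined these weights with pseudo-observations (Andersen, Klein and Rosthøj, 2003). They derived a limit distribution under a parametric propensity model and an optimality property under homoscedasticity. Lu et al. (2026) review the method, and Tenkorang, Duah and Nyarko (2026) study targets that also reflect limited follow-up.

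This theory leaves three questions. First, the overlap population is defined by the unknown propensity scores. Bounded weights control variance, but it is unclear how well the effect in that population can be estimated when the scores are neither parametric nor bounded below. Second, outcome modelling usually compensates for a hard propensity score, and one would like to know whether it does so here. Third, a different tilting function might have nearly the same variance and be easier to estimate.

The number of treatments matters for a simple reason. With two treatments the tilting function is the polynomial $e_1e_2$. With three, among patients who nearly always receive the third, it is close to $e_1e_2/(e_1+e_2)$. This function has a corner at the origin. The theory of smooth functionals (Robins et al., 2008; Newey and Robins, 2018) therefore does not apply.

In this paper we answer the three questions in a Hölder model with bounded covariate density and covariate-dependent censoring. We find the minimax rate, including its logarithmic factor. We show that knowing the outcome distribution does not improve it, and that neither does any tilting function with uniformly comparable design variance.

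The closest mathematical work concerns nonsmooth functionals. We use the method of polynomial approximation and moment matching due to Lepski, Nemirovski and Spokoiny (1999) and developed by Cai and Low (2011) and Wu and Yang (2016). For the entropy of a density that may vanish, Han et al. (2020) found the exact rate on $L_p$-Lipschitz balls with $p<\infty$ and $s\le2$. On Hölder balls, Jiao, Gao and Han (2018) gave a lower bound of the same order as ours and, for $s\le 2$, an upper bound that is larger by logarithmic factors. Our upper bound has two further ingredients. A data-driven envelope of each propensity score handles every $s$ and an unknown, rough covariate density. A truncated multiresolution product removes the logarithmic gap.

## 2. Overlap weighting with survival outcomes

### 2.1 Causal estimands and assumptions

A unit has covariates $X\in[0,1]^d$, treatment $Z\in\{1,\dots,J\}$, potential survival times $T(j)$, survival time $T=T(Z)$ and censoring time $C$. We observe $n$ independent copies of $(X,Z,T\wedge C,\mathbf 1\{T\le C\})$.

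Fix a horizon $t$, and let $\nu(y)$ be either $\mathbf 1\{y\ge t\}$ or $y\wedge t$. Put $Y=T\wedge t$ and $D=\mathbf 1\{C\ge Y\}$, so that $\nu(T)=\nu(Y)$ is observed when $D=1$. Write $e_j(x)=\Pr(Z=j\mid X=x)$ and $\mu_j(x)=E[\nu\{T(j)\}\mid X=x]$.

For $u\in[0,\infty)^J$ define
$$h(u)=\Big(\sum_l u_l^{-1}\Big)^{-1},\qquad w_j(u)=h(u)/u_j ,$$
with both set to zero if some $u_l=0$. Then $h\le\min_l u_l\le Jh$ and $0\le w_j\le1$. When the argument is omitted it is $e(x)$ or $e(X)$. The estimand for treatments $j\ne j'$ is
$$\tau=\tau_j-\tau_{j'},\qquad \tau_j=E\{h\,\mu_j(X)\}/E(h). \tag{2.1}$$
The two choices of $\nu$ give the difference in survival probability and in restricted mean survival time. We write $\tau^g$ when $h$ is replaced by another tilting function $g(e)$.

Let $\mathcal H(s,L)$ contain the functions whose derivatives of order less than $s$ are bounded by $L$, those of the highest such order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. The model $\mathcal P$ consists of the laws that satisfy the following conditions, for fixed $s,L,c>0$.

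* **(A1)** $T(j)\perp\!\!\!\perp\mathbf 1\{Z=j\}\mid X$ for every $j$.
* **(A2)** $X$ has a density with $c\le f\le1/c$, each $e_j\in\mathcal H(s,L)$, and $E(h)\ge c$.
* **(A3)** $T\perp\!\!\!\perp C\mid X,Z$ and $\Pr(T\ge t\mid X,Z)\ge c$. For $y\le t$,
$$G_j(y\mid x):=\Pr(C\ge y\mid X=x,Z=j)=\exp\Big\{-\int_0^y a_j(y',x)\,dA_j(y')\Big\}.$$
Here $0\le a_j(y',\cdot)\in\mathcal H(s,L)$, and $A_j$ is continuous and nondecreasing with values in $[0,1]$.

The propensity scores may vanish. No smoothness is assumed for $f$ or for the survival distributions.

### 2.2 Corrected overlap weights with pseudo-observations

Split the sample into five parts of size $n_*=\lfloor n/5\rfloor$. The first three parts produce the weights from $(X,Z)$ alone. Parts 1 and 2 give a confidence box for $e(x)$ with upper corner $u^+=u^+(x)$. Part 3 gives an undersmoothed piecewise polynomial estimate $\zeta(x)$ of $e(x)$. The corrected weight is
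$$\widehat W_j(x)=w_j(u^+)+\nabla w_j(u^+)^\top\{\zeta(x)-u^+\}+\widehat Q_j(x). \tag{2.2}$$
The last term estimates a polynomial approximation, of degree proportional to $\log n$, to the Taylor remainder of $w_j$ on the box. Appendix B gives the full construction.

Part 4 gives a bounded estimate $\widehat I_j(y,x)$ of $1/G_j(y\mid x)$, defined in Appendix C. Units in part 5 receive the weights (2.2) and the censoring-weighted pseudo-observations $\widehat\theta_i=D_i\nu(Y_i)\widehat I_{Z_i}(Y_i,X_i)$. We rotate the five roles cyclically, so that every part is weighted once, and put
$$\widehat\tau=\widehat\tau_j-\widehat\tau_{j'},\qquad 
\widehat\tau_j=\frac{\sum_i\mathbf 1\{Z_i=j\}\widehat W_j(X_i)\widehat\theta_i}{\sum_i\mathbf 1\{Z_i=j\}\widehat W_j(X_i)} . \tag{2.3}$$
Each ratio is truncated to $[-1,t+2]$, and is zero if its denominator is not positive. The construction uses $s$, $L$ and $c$.

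## 3. Theoretical properties

Define
$$\lambda=(\log n/n)^{s/(s+d)},\qquad r_n=\lambda/(\log n)^2 .$$

**Theorem 1.** *Let $s>0$ and $d\ge1$.*

*(a) For every $J\ge2$, the estimator (2.3) satisfies $\sup_{\mathcal P}E|\widehat\tau-\tau|\lesssim n^{-1/2}+r_n$.*

*(b) Let $J\ge3$, $c\le1/(6J^2)$ and $L\ge L_0(s,d,J)$, a sufficiently large constant. With the infimum taken over all estimators,*
$$\inf_{\widetilde\tau}\sup_{\mathcal P}E|\widetilde\tau-\tau|\asymp n^{-1/2}+r_n .$$
*The lower bound of order $r_n$ holds in a submodel where $X$ is uniform, nothing is censored, every $e_j(x)$ is positive, and the conditional survival distributions are known and infinitely differentiable in $x$.*

**Remark 1.** Since $r_n\lesssim n^{-1/2}$ if and only if $s\ge d$, this is the threshold for uniform root-$n$ estimation in part (b).

**Remark 2.** Part (a) allows arbitrary outcome regressions, and part (b) allows them to be known. Below the threshold, no augmentation by an outcome model can improve the rate. The difficulty lies in learning the target population where two treatments are rare together. These two need not be the treatments being compared.

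We next ask whether another population avoids the difficulty. The usual justification of overlap weights is that $g=h$ minimizes the design variance
$$\mathcal V(g)=E\Big\{g(e)^2\sum_l e_l^{-1}\Big\}\Big/\{Eg(e)\}^2$$
(Li and Li, 2019). Let $g$ be a Borel function on the simplex that is positive in the interior and zero on the boundary. Call $g$ *variance-competitive* if $\mathcal V(g)/\mathcal V(h)$ is bounded over all distributions of $e$ on the interior. The matching tilt $\min_l e_l$ is an example.

**Theorem 2.** *Under the conditions of Theorem 1(b), every fixed variance-competitive $g$ satisfies*
$$\inf_{\widetilde\tau}\sup_{\mathcal P}E|\widetilde\tau-\tau^g|\gtrsim n^{-1/2}+r_n ,$$
*with a constant that may depend on $g$.*

Overlap weights thus have a second optimality property, which accounts for estimating the propensity scores: they have the best minimax rate among variance-competitive tilts.

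At and above the threshold, the estimator has a normal limit. Let $\mu_j(y,x)=E\{\nu(T)\mid T\ge y,X=x,Z=j\}$, and let $M$ be a unit's censoring martingale. Define the augmented pseudo-observation of Rubin and van der Laan (2007),
$$\theta^*=\frac{D\nu(Y)}{G_Z(Y\mid X)}+\int_0^t\frac{\mu_Z(y,X)}{G_Z(y\mid X)}\,dM(y),$$
and put
$$\Psi_j=\mathbf 1\{Z=j\}\,w_j\{\theta^*-\mu_j(X)\}+w_Z^2\{\mu_j(X)-\tau_j\}.$$

**Theorem 3.** *Let $J\ge2$ and $s\ge d$. For each fixed law in $\mathcal P$,*
$$\sqrt n(\widehat\tau-\tau)=\frac1{\sqrt n\,E(h)}\sum_{i=1}^n(\Psi_{j,i}-\Psi_{j',i})+o_p(1).$$
*The limit is normal with mean zero and variance $E(\Psi_j-\Psi_{j'})^2/\{E(h)\}^2$.*

The function $\Psi_j$ is bounded however small the propensity scores are.

For comparison, we record what happens without a corner. The argument is the undersmoothed cross-fitting of Newey and Robins (2018).

**Proposition 1.** *Suppose that $g(e)=e_jw_j^g(e)$ on the simplex for every $j$, with $w_j^g\in C^2([0,1]^J)$. Let $s>d/2$. Then $\tau^g$ can be estimated with risk $O(n^{-1/2})$, uniformly over laws in $\mathcal P$ with $Eg(e)$ bounded away from zero and $C$ independent of $(X,Z,T)$.*

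**Remark 3.** The proposition covers overlap weights for two treatments, where $w_j^g=1-e_j$. For $d/2<s<d$ and independent censoring, adding a third treatment therefore changes the rate from root-$n$ to a polynomially slower one.

**Remark 4.** The proposition also covers the smoothed tilt
$$h_\kappa(e)=\prod_le_l\Big/\Big(\kappa+\sum_l\prod_{m\ne l}e_m\Big),\qquad\kappa>0 .$$
The sum in the denominator is at least $h^{J-1}$, so $0\le h-h_\kappa\le\kappa^{1/(J-1)}$. Also $\mathcal V(h_\kappa)\le1/E(h_\kappa)$ and $\mathcal V(h)=1/E(h)$. For $\kappa<c^{J-1}$ it follows that
$$\mathcal V(h_\kappa)/\mathcal V(h)\le\{1-\kappa^{1/(J-1)}/c\}^{-1}\quad\text{on }\mathcal P .$$
An analyst who can bound $E(h)$ below may thus recover the root-$n$ rate, under the conditions of the proposition, by changing the estimand slightly. This is consistent with Theorem 2 because the bound depends on $c$.

## 4. Discussion

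With three or more treatments, bounded weights do not make vanishing propensity scores harmless. In the model $\mathcal P$ they raise the smoothness needed for root-$n$ estimation to $s\ge d$. Outcome modelling does not lower this threshold, but smoothing the corner of the tilting function can.

The results have limits. Smoothness is imposed on the probability scale, since bounded logits would already imply a lower bound on the scores. The estimator is built to establish the rate. It does not adapt to unknown $s$, and we have not studied its finite-sample behaviour. Theorem 3 holds law by law and is not uniform over $\mathcal P$. A natural next question is how the rate improves under a tail bound on the second smallest propensity score.

## Appendix A. Two approximation lemmas

In the appendices, $n$ is large. The symbol $C$, with or without a subscript, now denotes a constant depending only on $(J,d,s,L,c,t)$. Put $H^2(u,u')=\sum_l(\sqrt{u_l}-\sqrt{u_l'})^2$. For $h(u)>0$, differentiation gives
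$$u_j\,\partial_lw_j=w_l(w_l-\mathbf 1\{l=j\}),\qquad|\partial_l\partial_mw_j|\le Cw_j/(u_lu_m). \tag{A.1}$$
Set $\nabla w_j(u)=0$ when $h(u)=0$.

**Lemma 1.** *For all $u,u'\in[0,\infty)^J$,*
$$u_j\,|w_j(u')-w_j(u)-\nabla w_j(u)^\top(u'-u)|\le CH^2(u,u').$$

*Proof.* Call $l$ *far* if $|u'_l-u_l|\ge u_l/2$. In that case $u_l+u_l'\le CH^2$.

If no coordinate is far, Taylor's theorem and (A.1) bound the left side by
$$Ch(u)\sum_l(u_l'-u_l)^2/u_l^2\le C\sum_l(u_l'-u_l)^2/u_l\le CH^2.$$

Otherwise $h(u)+h(u')\le CH^2$, and we bound the three terms separately. First, $u_jw_j(u)=h(u)$. Second, $u_jw_j(u')$ is at most $u_j$ if $j$ is far, and at most $2h(u')$ if it is not. Third, the $l$th linear term is at most $w_l(u)|u_l'-u_l|$. This is at most $u_l+u_l'$ if $l$ is far, and at most $h(u)/2$ if it is not. ∎

**Lemma 2.** *Consider a box with corners $0\le u_l^-<u_l^+$. Put $H^2=H^2(u^-,u^+)$ and*
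$$R(u)=w_j(u)-w_j(u^+)-\nabla w_j(u^+)^\top(u-u^+).$$
*For each $k\ge2$ there is a polynomial $Q$, of degree at most $k$ in each variable, such that on the box*
$$|Q(u)|\le CH^2/u_j^+,\qquad u_j|Q(u)-R(u)|\le CH^2/k^2 .$$

*Proof.* Parametrize the box by $u_l(\vartheta)=u_l^-\cos^2(\vartheta_l/2)+u_l^+\sin^2(\vartheta_l/2)$, which is affine in $\cos\vartheta_l$. The Cauchy–Schwarz inequality gives
$$|d\sqrt{u_l}/d\vartheta_l|\le\Big(\sqrt{u_l^+}-\sqrt{u_l^-}\Big)\big/2. \tag{A.2}$$

Let $K$ be the convolution kernel on the circle with Fourier multipliers $\chi(m/k)$. Here $\chi$ is even, smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. By Poisson summation, $\int_{-\pi}^{\pi}|K|\le C$ and $\int_{-\pi}^\pi\vartheta^2|K(\vartheta)|\,d\vartheta\le C/k^2$. Define
$$Q\{u(\vartheta)\}=\int_{[-\pi,\pi]^J} R\{u(\vartheta+\vartheta')\}\prod_lK(\vartheta'_l)\,d\vartheta' .$$
This is an even trigonometric polynomial in each $\vartheta_l$, and hence an algebraic polynomial in $u$ of the stated degree.

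Lemma 1 at $u^+$ gives $|R|\le CH^2/u_j^+$ and so the first bound. The convolution reproduces affine functions of $u$. Lemma 1 at $u(\vartheta)$, together with (A.2), then gives the second. ∎

## Appendix B. Construction and analysis of the weights

**Lemma 3.** *The weights constructed below satisfy, uniformly over $\mathcal P$ and measurable $|\mu|\le1$,*
$$E\Big|\int\mu\,e_j(\widehat W_j-w_j)f\Big|\lesssim n^{-1/2}+r_n,\qquad E\int e_j(\widehat W_j-w_j)^2f\to0 .$$

*Proof.* A *local polynomial* on a cube has total degree less than $s$. Let $\phi$ be the vector of its monomials after rescaling the cube to $[0,1]^d$, and let $d_s$ be the length of $\phi$. On a cube of side $b$, a member of $\mathcal H(s,L)$ is within $Cb^s$ of a local polynomial and oscillates by at most $Cb^{s\wedge1}$.

Partition $[0,1]^d$ into *cells* of side $b\asymp\lambda^{1/s}$, so that $nb^d\lambda\asymp\log n$. Write $\langle\cdot\rangle$ for the Lebesgue average over a cell. Fix an integer $B$ with $B^s\ge6$. Put $k=\lfloor\eta\log n\rfloor$ and $\bar m=C_3k$. The constants $C_3$ and $C_4$ are fixed in Step 4 and do not depend on $\eta$. We then take $\eta\in(0,1]$ so small that
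$$B^{d\bar m}\le b^{-(s\wedge1)/2},\qquad \exp(2C_4k)\le\min(\lambda^{-1/4},b^{-d/2}). \tag{B.1}$$

**Step 1: an envelope.** For each arm $l$, we construct from part 1 a function $v=v_l$ that is a local polynomial on each cell, with $\lambda\le v\le C$. With probability $1-O(n^{-3})$ it satisfies, on every cell,
$$e_l\le v,\qquad\langle(v-Ce_l)_+\rangle\le C\lambda,\qquad\sup v/\inf v\le Cb^{s\wedge1}/\lambda. \tag{B.2}$$

Fix a cell. Let $\mathcal G$ be the set of local polynomials with coefficients in $n^{-1}\mathbb Z$ and values in $[\lambda,2]$. It has at most $(Cn)^{d_s}$ members. One of them, $p^\circ$, satisfies $e_l\le p^\circ\le e_l+C\lambda$.

Let $\mathcal S$ consist of the subsets $\{p>8c^{-2}p'\}$ of the cell, for $p,p'\in\mathcal G$. Put $\widehat\pi(S)=\#\{i:X_i\in S,Z_i=l\}/(n_*b^d)$. By Chernoff's inequality and a union bound, with probability $1-O(n^{-3})$,
$$\widehat\pi(S)\le2\langle\mathbf 1_Se_lf\rangle+C\lambda,\qquad\langle\mathbf 1_Se_lf\rangle\le2\widehat\pi(S)+C\lambda$$
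for all $S\in\mathcal S$ and all cells. For a suitable $C_1$, the set
$$\mathcal C=\{p\in\mathcal G:\langle\mathbf 1_Sp\rangle\le2c^{-1}\widehat\pi(S)+C_1\lambda\text{ for all }S\in\mathcal S\}$$
then contains $p^\circ$. For $p\in\mathcal C$ and $S=\{p>8c^{-2}p^\circ\}$,
$$\langle\mathbf 1_Sp\rangle\le4c^{-2}\langle\mathbf 1_Sp^\circ\rangle+C\lambda\le\tfrac12\langle\mathbf 1_Sp\rangle+C\lambda .$$
Hence $\langle(p-8c^{-2}e_l)_+\rangle\le C\lambda$.

Choose from $\mathcal C$ a basis of its span with maximal absolute determinant, known as a barycentric spanner (Awerbuch and Kleinberg, 2008). Let $v$ be the sum of the basis elements, or $v=1$ if $\mathcal C$ is empty. By Cramer's rule, the coordinates of $p^\circ$ in this basis lie in $[-1,1]$. So $p^\circ\le v$, and the first two claims in (B.2) follow. Equivalence of norms gives $\sup v\le C\langle v\rangle\le C(\inf e_l+b^{s\wedge1})$, and hence the third. We now condition on part 1 and assume (B.2).

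**Step 2: estimates at many resolutions.** From part 2, form $\lceil24\log n\rceil+Jk$ disjoint *folds*, each with $n_0\asymp1/\lambda$ units from every cell. If the constant in $n_0$ is small, there are enough units except with probability $O(n^{-3})$. On that exceptional event set $\widehat W_j=0$. Given the cell memberships, the selected units are independent draws from their cells.

For $0\le m\le\bar m$, divide each cell into cubes $I$ of side $bB^{-m}$. For $x\in I$ define
$$\Gamma=|I|^{-1}\int_I\phi\phi^\top/v,\qquad V_m(x)=\phi(x)^\top\Gamma^{-1}\phi(x),\qquad\rho_l^2=\lambda\Big(v+\sum_{m=0}^{\bar m}2^{-m}V_m\Big).$$
Taking a trace shows that $V_m/v$ has average $d_s$ on $I$. Also $V_m\le C\sup_Iv$. Therefore
$$\lambda\le\rho_l\le C\sqrt\lambda,\qquad\langle\rho_l^2/v\rangle\le C\lambda. \tag{B.3}$$

In one fold, regress $\mathbf 1\{Z=l\}$ on $\phi$, using the units in $I$ and weights $1/v$. Let $\xi_{l,m}(x)$ be the fitted value, and put $\widehat\Gamma=\sum\phi\phi^\top/v$ and $n_m=n_0B^{-dm}$. Reset $\xi_{l,m}$ to zero unless $\widehat\Gamma\succeq c^2n_m\Gamma/2$.

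We have $c^2n_m\Gamma\preceq E\widehat\Gamma\preceq c^{-2}n_m\Gamma$. After standardization by $\Gamma$, each summand has norm $V_m/v\le Cb^{s\wedge1}/\lambda$. Bernstein's inequality, applied to each entry, and (B.1) bound the probability of a reset by $C\exp(-b^{-(s\wedge1)/2}/C)$. This is smaller than every power of $n^{-1}$.

Suppose there is no reset, and condition on the covariates. Since $e_l\le v$, the variance of $\xi_{l,m}(x)$ is at most $\phi^\top\widehat\Gamma^{-1}\phi\le C\lambda B^{dm}V_m$. The fit reproduces local polynomials. By Cauchy–Schwarz, its bias is at most
$$C\lambda B^{-sm}\Big[1+\Big\{\phi^\top\widehat\Gamma^{-1}\phi\sum_{X_i\in I}1/v(X_i)\Big\}^{1/2}\Big].$$
Because $v\ge\lambda$, the mean square of this bound is at most $CB^{-2sm}(\lambda^2+\lambda V_m)\le C16^{-m}\rho_l^2$. Thus, at every $x$,
$$|E\xi_{l,m}-e_l|\le C4^{-m}\rho_l,\qquad E(\xi_{l,m}-e_l)^2\le C(2B^d)^m\rho_l^2. \tag{B.4}$$

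**Step 3: the box.** Let $\bar e_l(x)$ be the median of $\xi_{l,0}(x)$ over the first $\lceil24\log n\rceil$ folds, truncated to $[0,1]$. Put
$$u_l^-=(\bar e_l-C_2\rho_l)_+,\qquad u_l^+=\bar e_l+C_2\rho_l.$$
Take $C_2\ge1$ so large that each $\xi_{l,0}$ is within $C_2\rho_l$ of $e_l$ with probability at least $3/4$. By Hoeffding's inequality, for each $x$ the box misses $e(x)$ with probability at most $Jn^{-3}$.

Condition on the boxes, and let $\Omega$ be the set of $x$ at which the box covers $e(x)$. On $\Omega$ we have $u_l^+\ge\max(e_l,\rho_l)$, so
$$H^2(u^-,u^+)\le C\mathcal E,\qquad\mathcal E:=\sum_l\rho_l^2/(e_l+\rho_l).$$
Let $C$ be the constant in (B.2). Where $v\le2Ce_l$, the $l$th summand is at most $2C\rho_l^2/v$. Elsewhere it is at most $\rho_l\le\rho_l^2/v+v\le\rho_l^2/v+2(v-Ce_l)_+$. By (B.2) and (B.3),
$$\langle\mathcal E\rangle\le C\lambda,\qquad\mathcal E\le C\sqrt\lambda. \tag{B.5}$$

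**Step 4: estimating the polynomial.** Take $Q$ from Lemma 2 and expand it in the variables $z_l=(u_l-u_l^-)/(u_l^+-u_l^-)$. By its Chebyshev expansion, the absolute values of the coefficients sum to at most $C^k\|Q\|$, where $\|Q\|$ is the supremum on the box.

Consider a monomial $z_{l_1}\cdots z_{l_q}$, where $q\le Jk$. Assign the $i$th unused fold to its $i$th factor, and from that fold compute
$$U_{i,m}=\frac{\xi_{l_i,m}-\xi_{l_i,m-1}}{u^+_{l_i}-u^-_{l_i}},\qquad 0\le m\le\bar m,\quad\xi_{l,-1}:=u_l^- .$$
Estimate the monomial by
$$\sum_{m_1+\dots+m_q\le\bar m}\ \prod_{i=1}^qU_{i,m_i}. \tag{B.6}$$
This truncation is in the style of Smolyak (1963). Related truncations for statistics of fixed order appear in Kerkyacharian and Picard (1996) and Robins et al. (2008).

Let $x\in\Omega$. Put $\delta_{i,m}=EU_{i,m}$ for $m\le\bar m$, and choose $\delta_{i,\bar m+1}$ so that $\sum_m\delta_{i,m}$ is the value of $z_{l_i}$ at $e(x)$. By (B.4),
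$$|\delta_{i,m}|\le C4^{-m},\qquad \|U_{i,m}\|_2\le C(2B^d)^{m/2}.$$
The folds are independent, so the bias of (B.6) is at most
$$\sum_{m_1+\dots+m_q>\bar m}\ \prod_i|\delta_{i,m_i}|\le2^{-\bar m}\prod_i\sum_m2^m|\delta_{i,m}|\le2^{-\bar m}(2C)^q .$$
The sum (B.6) has at most $2^{\bar m+q}$ terms, each with $L_2$ norm at most $C^q(2B^d)^{\bar m/2}$.

Add the estimates over the monomials, and choose the integer $C_3$ large. For some $C_4$, the resulting estimate $\widetilde Q$ satisfies
$$|E\widetilde Q-Q(e)|\le2^{-k}\|Q\|,\qquad\|\widetilde Q\|_2\le\exp(C_4k)\|Q\|,\qquad\|Q\|\le C\mathcal E/u_j^+. \tag{B.7}$$
Let $\widehat Q_j$ be $\widetilde Q$ truncated to $[-n,n]$.

**Step 5: the linear term.** Partition $[0,1]^d$ into *fine cubes* of side of order $r_n^{1/s}$. Each has an expected number of units of order
$$n_f:=(\log n)^{1-2d/s}/\lambda.$$
Let $\zeta_l$ be the ordinary least squares local polynomial fit of $\mathbf 1\{Z=l\}$ in part 3. Set it to zero on a cube that is empty, or whose averaged Gram matrix has an eigenvalue below a small constant. Then $|\zeta_l|\le C$.

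With probability $1-O(n^{-3})$, all counts are of order $n_f$ and no fit is reset. Given such covariates,
$$\zeta_l(x)=e_l(x)+O(r_n)+\sum_iK_i(x)[\mathbf 1\{Z_i=l\}-e_l(X_i)], \tag{B.8}$$
where $|K_i|\le C/n_f$ and $K_i$ is supported on the cube of $X_i$. This completes the definition of (2.2).

**Step 6: the error.** Always $|\widehat W_j|\le Cn$. So the exceptional events and the complement of $\Omega$ contribute $O(n^{-1})$ to both claims. All integrals below are over $\Omega$, where
$$\widehat W_j-w_j=\nabla w_j(u^+)^\top(\zeta-e)+\widehat Q_j-R(e). \tag{B.9}$$

By (A.1), $|e_j\partial_lw_j(u^+)|\le1$. By (B.8), the first term of (B.9) contributes to $\int\mu e_j(\widehat W_j-w_j)f$ a bias $O(r_n)$ and a centred sum with variance $O(1/n)$.

For the second term, (B.1), (B.5), (B.7) and $u_j^+\ge\max(e_j,\lambda)$ give
$$\int e_jE\widetilde Q^2\lesssim\exp(2C_4k)\int\mathcal E^2/\lambda\lesssim\lambda^{1/4}. \tag{B.10}$$
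Truncation changes the mean by at most $E\widetilde Q^2/n$. With Lemma 2 we obtain
$$\int e_j|E\widehat Q_j-R(e)|\lesssim(k^{-2}+2^{-k})\int\mathcal E+n^{-1}\lesssim r_n .$$
The contributions of $\widehat Q_j$ from different cells are independent. Each has standard deviation at most $C\exp(C_4k)b^d\lambda$. Their total variance is therefore at most $Cb^{d/2}\lambda^2=o(r_n^2)$. This proves the first claim.

For the second claim, (A.1) gives $e_j\{\partial_lw_j(u^+)\}^2\le1/u_l^+$. By (B.8),
$$E(\zeta_l-e_l)^2/u_l^+\lesssim\{r_n^2+(e_l+b^{s\wedge1})/n_f\}/u_l^+\to0 .$$
Finally, $\int e_jR(e)^2\lesssim\int\mathcal E^2/\lambda\to0$, and (B.10) controls $\widehat Q_j$. ∎

## Appendix C. Pseudo-observations and proof of Theorem 1(a)

**Lemma 4.** *There is an estimate $\widehat I_j$, computed from part 4 and bounded by $C$, with the following property. Let $F_j(\cdot\mid x)$ be the law of $Y$ given $X=x$ and $Z=j$, and put*
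$$\widetilde\mu_j(x)=\int\nu(y)G_j(y\mid x)\widehat I_j(y,x)\,F_j(dy\mid x).$$
*Then $E|\int(\widetilde\mu_j-\mu_j)hf|\lesssim n^{-1/2}+r_n$ uniformly over $\mathcal P$.*

*Proof.* Take a cube $I$ containing $N_I$ units of arm $j$. Let $N_i^c$ count the observed censoring of unit $i$, and let $\widehat\Gamma(y)=\sum\phi(X_i)\phi(X_i)^\top$ over those units at risk at time $y$. For a small constant $c_1$ and $x\in I$, use the least squares increments of Aalen (1989):
$$\widehat\Lambda(dy,x)=\mathbf 1\{\widehat\Gamma(y)\succeq c_1N_I\mathrm{Id}\}\,\phi(x)^\top\widehat\Gamma(y)^{-1}\sum_i\phi(X_i)\,dN^c_i(y),$$
$$\widehat I_j(y,x)=\prod_{y'\le y}\{1+\widehat\Lambda(dy',x)\}.$$
An empty product equals one. There are at most $N_I$ jumps, each of size $O(1/N_I)$, so $\widehat I_j$ is bounded.

Call a fine cube *rich* if $N_I\ge(\log n)^3$, and use this estimate there. On the other fine cubes, use the same formula with $\phi=1$, computed on a surrounding *coarse* cube. The coarse cubes are unions of fine cubes and form a partition with side of order $b^{1/2}$.

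Put $\pi(S)=\int_Se_jf$. Condition on the treatments and cube memberships. Outside an event of probability $o(1/n)$, all fine and coarse cubes satisfy
$$N_I\le2n_*\pi(I)+(\log n)^2,\qquad n_*\pi(I)\le2N_I+(\log n)^2 .$$

*Rich cubes.* On a rich cube, the average of $e_j$ is at least of order $(\log n)^3/n_f\gg r_n$. Also, $e_j$ is within $Cr_n$ of a nonnegative local polynomial $p$. By compactness, $\int_I\phi\phi^\top p\succeq C^{-1}(\int_Ip)\mathrm{Id}$ for all such $p$. The same bound therefore holds for $e_j$.

Each unit is at risk at $t$ with conditional probability at least $c\exp(-L)$. For small $c_1$, Hoeffding's inequality shows that the indicator in $\widehat\Lambda$ equals one throughout $[0,t]$, except with probability $C\exp(-N_I/C)$.

The increments reproduce local polynomials, and their coefficients have bounded absolute sum. While the indicator is one, their compensator is therefore $\{a_j(y,x)+O(r_n)\}\,dA_j(y)$. Since
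$$d(G_j\widehat I_j)=G_j\widehat I_j(y-)\{\widehat\Lambda(dy)-a_j\,dA_j\}, \tag{C.1}$$
$G_j\widehat I_j-1$ is a martingale with variance $O(1/N_I)$, plus a term with absolute mean $O(r_n)$. The martingales are independent across cubes, and $h\le e_j$. Their contribution to the integral has variance at most $C\sum_I\pi(I)^2/N_I\lesssim1/n$.

*Other cubes.* Their union $S$ has $\pi(S)\lesssim(\log n)^3/n_f\le\lambda(\log n)^C$. On a coarse cube $I$, the argument based on (C.1) gives
$$E|G_j\widehat I_j-1|\lesssim b^{(s\wedge1)/2}+(1+N_I)^{-1/2}.$$
By Cauchy–Schwarz, with the sum taken over coarse cubes, $S$ contributes at most a constant times
$$\pi(S)b^{(s\wedge1)/2}+\Big\{\pi(S)\sum_I\frac{\pi(I)}{1+N_I}\Big\}^{1/2}\lesssim\lambda(\log n)^C\{b^{(s\wedge1)/2}+b^{d/4}\}=o(r_n).\qquad∎$$

*Proof of Theorem 1(a).* Fix one rotation and condition on parts 1–4. The average of $\mathbf 1\{Z=j\}\widehat W_j\widehat\theta$ over part 5 has mean $\int\widetilde\mu_je_j\widehat W_jf$ and variance at most $Cn^{-1}\int e_j\widehat W_j^2f$.

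The function $\widetilde\mu_j$ is bounded and independent of $\widehat W_j$, and $e_jw_j=h$. By Lemmas 3 and 4, this average estimates $E(h\mu_j)$ with mean absolute error $O(n^{-1/2}+r_n)$. Lemma 3 with $\mu=1$ gives the same error for the denominator, whose target is $E(h)\ge c$. Averaging over rotations preserves both bounds. The error of the truncated ratio is at most a constant times the sum of the two errors. ∎

## Appendix D. Proofs of Theorems 1(b) and 2

Since $h$ is variance-competitive, it suffices to treat a general variance-competitive $g$. Constants here may depend on $g$.

**Step 1: $g$ is comparable to $\min_le_l$.** Put $\varrho=g/h$. Then $\mathcal V(g)/\mathcal V(h)=E_h(\varrho^2)/(E_h\varrho)^2$, where $E_h$ refers to the $h$-tilted law of $e$. This can be any two-point law on the interior of the simplex.

Take two points with values $\varrho_1\ge\varrho_2$, and give the first one mass $\varrho_2/\varrho_1$. The ratio is then at least $\varrho_1/(4\varrho_2)$. Hence there are constants $0<g_-\le g_+<\infty$ with
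$$g_-\min_le_l\le g(e)\le g_+\min_le_l. \tag{D.1}$$

**Step 2: two priors.** In this appendix let $k=\lceil C_5\log n\rceil$, with $C_5$ large. Put $\epsilon=g_-/(2g_+)$ and $\alpha=\epsilon/k^2$.

Markov's inequality states that $\|p'\|_\infty\le2k^2\|p\|_\infty$ on $[0,1]$ for polynomials of degree at most $k$. The functional $p\mapsto p(\alpha)-p(0)$ thus has norm at most $2\epsilon$ on these polynomials. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\sigma_+-\sigma_-$ on $[0,1]$ with total variation at most $2\epsilon$. It annihilates constants, so $\sigma_+$ and $\sigma_-$ have a common mass $\epsilon'\le\epsilon$. Consequently
$$\Pi_1=(\delta_\alpha+\sigma_-)/(1+\epsilon'),\qquad\Pi_0=(\delta_0+\sigma_+)/(1+\epsilon')$$
are probability measures with equal moments up to order $k$.

**Step 3: the submodel.** Let $X$ be uniform and let there be no censoring. Fix smooth functions $\gamma,\chi:[0,1]\to[0,1]$ such that

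* $\gamma=1$ on $[0,1/3]$ and $\gamma=0$ on $[1/2,1]$;
* $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[2/3,1]$.

All survival times take values in $\{t/2,t\}$. The conditional probability of the value $t$ is $1/2+\gamma(x_1)/4$ in arm $j$ and $1/2$ in the other arms. Thus $\mu_j-\mu_{j'}=\gamma_0\gamma(x_1)$ for a constant $\gamma_0>0$.

Tile $\{x_1\le1/3\}$ with $b^{-d}/3$ cubes of side $b\asymp\lambda^{1/s}$. Let $\psi_i$ be the copy, rescaled to cube $i$, of a nonzero smooth function $0\le\psi\le1$ supported inside the unit cube. Put $\omega(x)=n^{-2}+\chi(x_1)/(2J)$. For $\vartheta_i\in[0,1]$ define
$$e_1=\omega+b^s\sum_i\vartheta_i\psi_i,\qquad e_2=\omega+b^s\alpha\sum_i\psi_i,\qquad e_l=\frac{1-e_1-e_2}{J-2}\quad(l\ge3).$$
These scores are positive and belong to $\mathcal H(s,L_0)$. The smallest is $e_1\wedge e_2$, and $E(h)\ge1/(6J^2)$. All these laws therefore belong to $\mathcal P$. Draw the $\vartheta_i$ independently, either all from $\Pi_0$ or all from $\Pi_1$.

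**Step 4: the targets are separated.** Write
$$U=\int_{x_1\le1/3}g(e)=b^{s+d}\sum_iF(\vartheta_i),$$
where the function $F$ is the same for every cube. With $\bar\psi=\int\psi$, (D.1) gives
$$g_-\bar\psi\,(\vartheta\wedge\alpha)\le F(\vartheta)\le g_+\bar\psi\,(\vartheta\wedge\alpha)+g_+n^{-2}b^{-s}.$$
Hence $0\le F\le C\alpha$ and
$$\int F\,d(\Pi_1-\Pi_0)\ge\bar\psi\alpha\frac{g_--\epsilon g_+}{1+\epsilon}-g_+n^{-2}b^{-s}\gtrsim\alpha .$$
The two prior means of $U$ differ by at least a constant times $b^s\alpha\asymp r_n$. Its prior standard deviations are $O(r_nb^{d/2})$.

Moreover, $\tau^g=(\gamma_0U+S_1)/(U+S_0)$, where $S_0\asymp1$ and $S_1=O(n^{-2})$ do not depend on the $\vartheta_i$. This ratio has a derivative in $U$ that is bounded away from zero. With probability tending to one, the two priors therefore put $\tau^g$ in two intervals separated by a constant times $r_n$.

**Step 5: the data are indistinguishable.** The law of the outcomes given $(X,Z)$ is fixed, so only the treatments matter. Given the covariates, the cubes are independent under each mixture.

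The treatment law of a unit in cube $i$ is affine in $\vartheta_i$, with a slope of $\ell_1$ norm at most $2b^s$. If the cube holds $N$ units, the coefficient of $\vartheta_i^q$ in their joint law has $\ell_1$ norm at most $\binom Nq(2b^s)^q$. Terms with $q\le k$ cancel between the two mixtures. Also $E\binom Nq\le(nb^d)^q/q!$. The total variation distance between the mixtures is therefore at most
$$b^{-d}\sum_{q>k}\frac{(2nb^{s+d})^q}{q!}\le b^{-d}\sum_{q>k}\Big(\frac{C\log n}q\Big)^q .$$
This tends to zero when $C_5$ is large. An estimator with risk below a sufficiently small multiple of $r_n$ would distinguish the mixtures by Step 4. This proves the lower bound $r_n$ in the stated submodel.

**Step 6: the parametric term.** Keep the outcome laws and take $e_l=1/J$. Compare the covariate densities $1\pm n^{-1/2}\{\gamma(x_1)-\int\gamma\}$. The two samples have bounded Kullback–Leibler divergence, and their targets differ by a constant times $n^{-1/2}$. Le Cam's two-point argument gives the lower bound $n^{-1/2}$. This proves Theorem 2 and, with Theorem 1(a), Theorem 1(b). ∎

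## Appendix E. Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* For $s\ge d$ we have $r_n=o(n^{-1/2})$.

We use one fact about projections. Let $\beta_n$ be uniformly bounded and converge in measure to $\beta$ on a relatively open set $O$. Let $\omega\ge0$ be bounded, and locally bounded away from zero on $O$. With $I$ the fine cube containing $x$,
$$\phi(x)^\top\Big(\int_I\phi\phi^\top\omega\Big)^{-1}\int_I\phi\beta_n\ \longrightarrow\ \beta(x)/\omega(x)\quad\text{in measure on }O. \tag{E.1}$$
Indeed, the left side is locally the $L_2(\omega)$ projection of $\beta_n/\omega$ on the piecewise polynomials. These projections are contractions, and they converge to the identity as the cubes shrink.

Fix one rotation, and consider the average of $\mathbf 1\{Z=j\}\widehat W_j(\widehat\theta-\tau_j)$ over part 5. By (C.1), $G_j\widehat I_j\to1$ in probability wherever $e_j>0$. By Lemma 3 and bounded convergence, the centred average equals, up to $o_p(n^{-1/2})$, the average of
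$$\mathbf 1\{Z=j\}w_j\{D\nu(Y)/G_j(Y\mid X)-\tau_j\}. \tag{E.2}$$
The conditional mean that remains is
$$\int(\widetilde\mu_j-\tau_j)e_j(\widehat W_j-w_j)f+\int(\widetilde\mu_j-\mu_j)hf. \tag{E.3}$$

*The first integral.* By Step 6 of Appendix B, it equals, up to $O_p(r_n)$, the part 3 average of
$$\sum_l\widehat\beta_l(X)[\mathbf 1\{Z=l\}-e_l(X)].$$
The function $\widehat\beta_l$ is bounded and does not depend on the treatments in part 3. It is the left side of (E.1) with
$$\omega=f,\qquad\beta_n=\mathbf 1_\Omega(\widetilde\mu_j-\tau_j)\,e_j\,\partial_lw_j(u^+)f,$$
except that the Gram matrix is empirical. The relative error of these Gram matrices tends to zero uniformly over the cubes.

On $O=\{e_l>0\}$, (A.1) gives $\beta_n/f\to(\mu_j-\tau_j)w_l(w_l-\mathbf 1\{l=j\})$. This includes the points of $O$ with $h=0$, where $w_l(u^+)\to0$. Off $O$, the residual $\mathbf 1\{Z=l\}-e_l$ is zero almost surely. By (E.1) and a conditional variance calculation, we may replace $\widehat\beta_l$ by its limit. Since $\sum_le_lw_l(w_l-\mathbf 1\{l=j\})=0$, the result is the part 3 average of
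$$\{\mu_j(X)-\tau_j\}(w_Z^2-\mathbf 1\{Z=j\}w_j). \tag{E.4}$$

*The second integral.* By Appendix C and Fubini's theorem in (C.1), it equals, up to $O_p(r_n)$, the part 4 average of $\mathbf 1\{Z=j\}\int_0^t\widehat\beta(y,X)\,dM(y)$. The integrand is predictable, bounded, and zero off the rich cubes. On a rich cube it is the empirical version of (E.1) with
$$\omega=fe_jG_j(y\mid x)F_j([y,t]\mid x),\qquad\beta_n=hfG_j(y\mid x)\widehat I_j(y-,x)\int_{[y,t]}\nu\,dF_j .$$

Take $O=\{e_j>0\}$. Cubes meeting a compact subset of $O$ are rich with probability tending to one. On each of them, replacing the empirical Gram matrix by its expectation and $G_j\widehat I_j$ by one changes the integrand by $o_p(1)$, uniformly over the cube. By (E.1), its limit is $w_j\mu_j(y,x)/G_j(y\mid x)$. The martingale isometry and bounded convergence give the part 4 average of
$$\mathbf 1\{Z=j\}w_j\int_0^t\frac{\mu_j(y,X)}{G_j(y\mid X)}\,dM(y). \tag{E.5}$$

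Over the five rotations, each part contributes each of (E.2), (E.4) and (E.5) once. Their sum is $\Psi_j$. The normalized denominator of (2.3) tends to $E(h)$, and the truncation is inactive with probability tending to one. The central limit theorem completes the proof. ∎

*Proof of Proposition 1.* Use the least squares fit of Step 5 in Appendix B on two independent parts. Let $\bar e$ use cubes of side of order $n^{-1/(2s+d)}$, and truncate it to $[0,1]^J$. Let $\zeta$ use cubes of side of order $n^{-1/(2s)}$. These hold polynomially many units because $s>d/2$.

The weight $w_j^g(\bar e)+\nabla w_j^g(\bar e)^\top(\zeta-\bar e)$ is bounded. It differs from $w_j^g(e)$ by
$$\nabla w_j^g(\bar e)^\top(\zeta-e)+O(|\bar e-e|^2).$$
As in (B.8), the first term integrates against any bounded function to $O(n^{-1/2})$ in absolute mean. The second has mean $O(n^{-2s/(2s+d)})=O(n^{-1/2})$.

For censoring, apply the estimate of Appendix C with $\phi=1$ to a further part, pooled over arms and covariates. Under independent censoring it has no approximation error, so (C.1) bounds its error by $O(n^{-1/2})$. The proof of Theorem 1(a) now applies. ∎
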